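# Block-Diagonality of Low-Rank Representation by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Liu, Lin and Yu that, for data drawn from independent subspaces, low-rank representation (LRR) has a block-diagonal optimal solution whose block ranks are the dimensions of the subspaces. Earlier proofs start from an optimal solution and work to obtain the block structure. We start from a matrix that visibly has this structure, and certify its optimality by counting dimensions. The proof uses no matrix norm inequality and no prior result on LRR or on the shape interaction matrix.

## 1. Introduction

Many data sets lie close to a union of a few linear subspaces, and *subspace segmentation* asks which samples belong together. LRR (Liu et al., 2010a) writes the data matrix as $X=XZ$, chooses $Z$ of least nuclear norm, and reads the clusters from the support of $Z$. Its basic guarantee is Theorem 3.1 of that paper: for independent subspaces, some optimal $Z$ is block-diagonal, and each block has the rank of its subspace.

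**Previous Work.** The proofs known to us fall into two categories: pinching and closed form.

Pinching proofs take a minimizer and erase its off-diagonal blocks. Liu et al. (2010a) show that this preserves feasibility and does not increase the nuclear norm. They then project each block, and use a second norm inequality to obtain the right ranks. Lu et al. (2012; 2019) extend the pinching argument to a wide class of objectives.

Closed-form proofs first identify the minimizer as the orthogonal projection onto the row space of $X$, called the *shape interaction matrix* (SIM). Wei & Lin (2010) prove that the SIM is the unique minimizer and that the optimal value is $\mathrm{rank}(X)$. Liu et al. (2010b; 2013) treat general dictionaries, and Yu & Schuurmans (2011) treat all unitarily invariant norms. A second theorem is then needed, namely that the SIM is block-diagonal for independent subspaces (Costeira & Kanade, 1998; Kanatani, 2001). Zhang & Xia (2019) show that it is block-diagonal exactly when the ranks of the clusters add up to $\mathrm{rank}(X)$.

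**Our Contributions.** The results below are known, and our contribution is the proof. The closest earlier work is that of Wei & Lin (2010), to whom the bound $\|Z\|_*\ge\mathrm{rank}(X)$ is due. Our count of singular values is the standard intersection argument behind the Courant–Fischer theorem. What we have not seen elsewhere is the use of this bound to certify a candidate built cluster by cluster. In summary:

- We prove the full theorem without having to show that any off-diagonal block vanishes. Independence enters once, as the identity $\mathrm{rank}(X)=\sum_i\mathrm{rank}(X_i)$.
- We recover uniqueness and the Costeira–Kanade theorem as short consequences, whereas earlier proofs use one or the other as an input.

## 2. Problem Formulation

Let $X=[X_1,\dots,X_k]\in\mathbb R^{D\times n}$, where the $n_i$ columns of $X_i$ lie in a subspace $\mathcal S_i$. We write $\mathrm{row}(M)$ for the span of the columns of $M^t$. The nuclear norm $\|Z\|_*$ is the sum of the singular values of $Z$.

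**Problem 2.1** *Find an optimal solution $Z\in\mathbb R^{n\times n}$ of*

$$\min_Z\ \|Z\|_*,\quad\text{s.t.}\quad X=XZ. \tag{1}$$

**Assumption 1.** The subspaces are *independent*, that is, the sum $\mathcal S_1+\dots+\mathcal S_k$ is direct.

Under this assumption the column space of $X$ is the direct sum of the column spaces of the $X_i$, so

$$\mathrm{rank}(X)=\sum_{i=1}^k\mathrm{rank}(X_i). \tag{2}$$

## 3. Block-Diagonality via Counting

### 3.1. The Basic Argument

**Theorem 3.1** *Let $d_i=\mathrm{rank}(X_i)$. If the subspaces are independent, then problem (1) has an optimal solution*

$$Z^*=\mathrm{diag}(Z_1^*,\dots,Z_k^*),$$

*where $Z_i^*$ is an $n_i\times n_i$ matrix of rank $d_i$ for every $i$.*

This is Theorem 3.1 of Liu et al. (2010a), without their hypothesis $n_i>d_i$, which is not needed. We use one observation, valid for every $X$.

**Lemma 3.1** *If $X=XZ$, then at least $\mathrm{rank}(X)$ singular values of $Z$ are $\ge1$.*

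**Proof** (of Theorem 3.1). Let $Z_i^*$ be the orthogonal projection of $\mathbb R^{n_i}$ onto $\mathrm{row}(X_i)$. It has rank $d_i$ and satisfies $X_iZ_i^*=X_i$, so $Z^*=\mathrm{diag}(Z_1^*,\dots,Z_k^*)$ is feasible. Since $Z^*$ is an orthogonal projection, its nuclear norm is its rank $\sum_i d_i$, which equals $\mathrm{rank}(X)$ by (2). By Lemma 3.1, no feasible matrix has a smaller nuclear norm. ■

**Proof** (of Lemma 3.1). Let $Z=\sum_{j=1}^n\sigma_ju_jv_j^t$ be a full singular value decomposition (SVD), and let $L=\mathrm{span}\{u_j:\sigma_j<1\}$. The map $Z^t$ shortens every nonzero $y=\sum_j c_ju_j\in L$, because

$$\|Z^ty\|^2=\sum_j\sigma_j^2c_j^2<\sum_jc_j^2=\|y\|^2.$$

It fixes every vector of $\mathrm{row}(X)$, because $Z^tX^t=X^t$. Hence $L\cap\mathrm{row}(X)=\{0\}$, and so

$$\mathrm{rank}(X)\le n-\dim L=\#\{j:\sigma_j\ge1\}.\qquad■$$

This completes the proof. Nothing in the rest of the paper is needed for it.

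### 3.2. Uniqueness and Other Objectives

Liu et al. (2010a) left open whether every minimizer is block-diagonal, and Wei & Lin (2010) showed that it is. Their uniqueness theorem, the Costeira–Kanade theorem and the criterion of Zhang & Xia (2019) all follow from the argument above. The details are in the appendix.

**Corollary 3.1** *For any matrix $X=[X_1,\dots,X_k]$, the orthogonal projection $P$ onto $\mathrm{row}(X)$ is the unique optimal solution of (1). It is block-diagonal with blocks of sizes $n_1,\dots,n_k$ if and only if (2) holds, and in that case it equals the matrix $Z^*$ constructed above.*

The proof also applies to other objectives. Suppose that (2) holds, and list singular values in decreasing order. Those of $Z^*$ are $\mathrm{rank}(X)$ ones followed by zeros, so Lemma 3.1 gives $\sigma_j(Z^*)\le\sigma_j(Z)$ for every $j$ and every feasible $Z$. Thus $Z^*$ minimizes every objective that is a nondecreasing function of the singular values. Examples are the rank and $\sum_j\sigma_j^p$ for any $p>0$. For the rank and for unitarily invariant norms, this appears in Yu & Schuurmans (2011).

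## 4. Comparison with Earlier Proofs

The theorem makes three claims: optimality, block structure and block ranks. Table 1 shows how each is obtained. The *pinching inequality* says that erasing the off-diagonal blocks does not increase the nuclear norm. The *product inequality* is $\|AB\|_*\le\|A\|\,\|B\|_*$, where $\|A\|$ is the spectral norm.

*Table 1.* Ingredients of the proofs.

| Proof | Optimality | Block structure | Block ranks |
|---|---|---|---|
| Liu et al. (2010a) | pinching and product inequalities | feasibility of the pinched matrix | projection, then two rank bounds |
| Wei & Lin (2010) | two SVDs and the pinching inequality | Costeira–Kanade theorem | separate theorem |
| Lu et al. (2019) | pinching inequality | feasibility of the pinched matrix, and uniqueness | not in their general theorem |
| Streamlined closed form | product inequality | Costeira–Kanade theorem | read from the blocks of the SIM |
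| This paper | one dimension count, and (2) | by definition | by definition |

The fourth row is the shortest proof that we can assemble from the earlier ideas. It first notes that $X=XZ$ implies $P=PZ$, so that $\|P\|_*\le\|Z\|_*$ by the product inequality. It then uses independence to split the null space of $X$ along the clusters, deduces that $P$ is block-diagonal, and identifies the ranks of its blocks. A self-contained version must also prove the product inequality.

Our proof keeps only a counterpart of the first step, and obtains it directly from the definition of singular values. It never forms the SIM or assumes that a minimizer exists. It does not even use the fact that $\|\cdot\|_*$ is a norm.

## 5. Conclusion and Future Work

The block-diagonal theorem for LRR comes down to two numbers being equal. Projecting each cluster onto its own row space costs $\sum_i\mathrm{rank}(X_i)$, while every self-representation costs at least $\mathrm{rank}(X)$. For independent subspaces these numbers agree.

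Our argument relies on the exact constraint $X=XZ$. We do not know whether a similar count can simplify the recovery guarantees for corrupted data in Liu et al. (2013).

## Appendix

**Proof** (of Corollary 3.1). Put $r=\mathrm{rank}(X)$. The matrix $P$ is feasible and has nuclear norm $r$, so it is optimal by Lemma 3.1.

Let $Z$ be any optimal solution. Its singular values sum to $r$, and at least $r$ of them are $\ge1$. They therefore consist of $r$ ones and $n-r$ zeros, so its Frobenius norm satisfies $\|Z\|_F^2=r$. Since $Z^t$ fixes $\mathrm{row}(X)$, we have $Z^tP=P$, that is, $PZ=P$. By Pythagoras' theorem,

$$r=\|Z\|_F^2=\|PZ\|_F^2+\|Z-PZ\|_F^2=r+\|Z-P\|_F^2.$$

Hence $Z=P$.

If (2) holds, the proof of Theorem 3.1 shows that $Z^*$ is optimal, so $P=Z^*$. Conversely, suppose that $P=\mathrm{diag}(P_1,\dots,P_k)$ with $P_i$ of size $n_i\times n_i$. Then $X_i=X_iP_i$ for each $i$, and so

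$$r=\sum_i\mathrm{rank}(P_i)\ge\sum_i\mathrm{rank}(X_i)\ge r.$$

This gives (2). ■
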